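# Auditing AI-Augmented Conjoint Estimates under Sub-Gaussian Designs: An Optimal Sequential Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that augment a conjoint survey with data from a large language model can be accurate with few human responses, provided that a model linking the two sources is correct. We ask how many responses are needed to measure the error of such an estimate when nothing is assumed about the AI or about how people choose. With $m$ independently drawn tasks and $d$ features, a valid confidence set cannot shrink faster than $d^{1/4}/\sqrt m$, even when the AI is exactly right. We remove this barrier by choosing the tasks. Suppose that the target distribution of tasks is known and sub-Gaussian, that the number of options is fixed, and that each task goes to a new respondent. A three-wave survey then estimates the distance between the mean parameters of the AI-based and human logit fits to within a constant times

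$$\sqrt{\min\{\sqrt d,\ \log(2+m\delta^2)\}/m},$$

where $\delta$ is the unknown error of the AI's choice probabilities. For $\delta\ge m^{-1/2}$, no sequential survey does better, under any such design that is well conditioned and bounded, provided that the AI's probabilities are bounded away from zero. For well-conditioned designs and bounded preference vectors, this gives every estimator a valid confidence ball whose radius is of the order of its actual error plus $\sqrt{\log m/m}$, in any dimension. Sub-Gaussian tails cannot be relaxed to tails of any smaller exponent.

## 1. Introduction

Large language models (LLMs) answer conjoint questions at almost no cost, but their answers differ from those of customers (Goli and Singh 2024). Wang, Zhang and Zhang (2024), henceforth WZZ, proposed the AI-Augmented Estimator (AAE) in response. Its first stage uses a small human sample to map AI answers to human choice probabilities. Its second stage fits a multinomial logit (MNL) model to those probabilities. The error is then governed by the dimension of the first stage, which may be far smaller than the number $d$ of preference parameters.

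This guarantee requires a correctly specified first stage, an assumption that WZZ acknowledge to be strong. Debiasing methods do without it (Angelopoulos et al. 2023, Lu et al. 2026). However, they estimate a $d$-dimensional correction from $m$ noisy responses, which brings back an error of order $\sqrt{d/m}$.

A researcher could instead keep the AI-based estimate and check it against human data. There are two obstacles. A conventional holdout sample must contain at least of order $\sqrt d$ responses before it says anything about all $d$ parameters. Also, comparing AI and human choices task by task answers the wrong question, because a model can be wrong on individual tasks and still give the right preference parameters. We therefore ask: *How many human responses does it take to find out how wrong an AI-augmented estimate is, with no assumption on the AI or on human behavior?*

Our answer uses a feature of conjoint analysis that independent sampling ignores: the researcher writes the questions. We make two contributions.

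*An audit whose cost is bounded uniformly in the dimension.* For every known sub-Gaussian task distribution, including those with dependent attributes, we construct a three-wave survey that measures the error at the rate displayed in the abstract (Theorem 4.1). It adapts to the unknown quality of the AI and reports its own margin of error. For well-conditioned designs and bounded parameters, it yields a confidence ball that is valid whether or not the first stage is correct. When the first stage is correct, the radius matches the finite-sample rate of WZZ (Section 4.3).

*A matching lower bound for all sequential surveys.* Under additional boundedness conditions, the rate is optimal jointly in the sample size, the dimension and the AI's error (Theorem 4.2). The bound holds for each design in the class separately. In particular, the logarithm is necessary, and more than three waves cannot improve the rate.

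Section 2 reviews related work. Section 3 gives the model and the audit, Section 4 states its properties, and Section 5 concludes. All proofs are in the appendix.

## 2. Literature

*Using LLMs for market research.* WZZ and Lu et al. (2026) study the same best-in-class parameter as we do, with independently sampled tasks. So does prediction-powered inference (Angelopoulos et al. 2023) when applied to the logit loss. Hullman et al. (2026) discuss when simulated subjects can count as behavioral evidence. Adaptive questions are well established in conjoint analysis as a means of estimation (Toubia et al. 2004). We use them for verification.

*Honest confidence sets and verification.* A fourth-root barrier for confidence balls goes back to Li (1989). See Nickl and van de Geer (2013) for sparse regression and Aronow and Lopatto (2026) for binary regression. It reflects the $\sqrt d/m$ detection boundary for a squared signal (Ingster et al. 2010). Dicker (2014) and Kong and Valiant (2018) estimate signal strength from order $\sqrt d$ independent observations, the latter also under misspecification. We use their type of statistic when $d$ is small. A $\sqrt d$ barrier also appears in the verification of untrusted learners (Goldwasser et al. 2021, Mutreja and Shafer 2023). When the response is exactly linear, chosen measurements are known to make detection easier than estimation (Arias-Castro 2012). Our difficulty is that the response is arbitrary, so changing the tasks changes the best-fitting parameter.

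*Property testing and Gaussian analysis.* The closest precedent is Matulef et al. (2010). They use correlated queries to estimate the degree-one Fourier or Hermite weight of a function to within $\eta$, with order $\eta^{-4}$ queries in any dimension. De et al. (2019) also isolate low-degree information with the noise operator. We borrow three further ideas:

- cancelling higher degrees by a signed mixture of noise levels (Pisier 1980);
- Levin's multiscale allocation of repeated queries (see Goldreich 2017);
- the Gaussian coupling of van Handel (2025), which lets us treat dependent attributes.

To our knowledge, the optimal sequential rate and its dependence on the AI's error are new. The main technical steps are a bound on higher-order terms at a data-dependent query point (Lemma A.4) and a bound on the information in an arbitrary sequential design (Lemma A.3).

## 3. Model and the Auditing Approach

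### 3.1. Setup

Let $\mathcal K=\{1,\dots,k\}$ and $\mathcal K^+=\mathcal K\cup\{0\}$, where $0$ is the outside option. A task $x=(x_{(1)},\dots,x_{(k)})\in\mathcal X$ lists $k$ profiles in $\mathbb R^d$. The *design* is a known distribution on $\mathcal X$, and expectations over $x$ refer to it. A person shown $x$ chooses $y=j$ with probability $p_j(x)$. The function $p$ is unknown and arbitrary. Put

$$M(p)=\mathbb E\sum_{j\in\mathcal K}p_j(x)x_{(j)},\qquad F(\beta)=\mathbb E\log\Big(1+\sum_{j\in\mathcal K}e^{\beta^\top x_{(j)}}\Big).$$

The MNL model closest to $p$ in Kullback–Leibler (KL) divergence has the parameter $\beta(p)$ that maximizes $\beta^\top M(p)-F(\beta)$. Hence $\nabla F(\beta(p))=M(p)$, and $M(p)$ is the mean parameter of the fit. As in WZZ, the target is $\beta^*=\beta(p)$.

The researcher holds a *reference model* $g$, which is another choice probability function, fixed before the audit. For AAE, $g$ is the fitted first stage averaged over the AI's output, and $\beta(g)$ is the estimate with unlimited auxiliary data. Define

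$$\Delta=\|M(p)-M(g)\|,\qquad \delta^2=\|p-g\|^2:=\mathbb E\sum_{j\in\mathcal K}\big(p_j(x)-g_j(x)\big)^2 .$$

Thus $\delta$ is the error on individual tasks and $\Delta$ is the error in the fitted model. One can have $\Delta=0$ with $\delta$ of constant order.

**Assumption 3.1 (Design).**

(i) $\mathbb P(|u^\top x_{(j)}|>Kt)\le 2e^{-t^2/2}$ for all unit vectors $u$, all $j\in\mathcal K$ and all $t\ge0$.

(ii) $\Sigma:=k^{-1}\sum_{j\in\mathcal K}\mathbb E[x_{(j)}x_{(j)}^\top]\succeq I$.

WZZ's finite-sample analysis likewise assumes sub-Gaussian features and a positive definite $\Sigma$. Under these conditions, $\Delta$ is equivalent to the parameter error.

**Lemma 3.2 (Curvature).** *Under Assumption 3.1, for each $R>0$ there are $\lambda,\Lambda>0$, depending only on $(k,K,R)$, such that $\lambda I\preceq\nabla^2F(\beta)\preceq\Lambda I$ for $\|\beta\|\le R$. Consequently:*

*(i) If $\|\beta^*\|,\|\beta(g)\|\le R$, then $\lambda\|\beta(g)-\beta^*\|\le\Delta\le\Lambda\|\beta(g)-\beta^*\|$.*

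*(ii) If $\|\beta(g)\|\le R/2$ and $\Delta<\lambda R/2$, then $\beta^*$ exists and $\|\beta^*\|\le R$.*

An *audit* poses at most $m$ tasks from $\mathcal X$, each to a new respondent. A task may depend on earlier answers and on internal randomness. A *wave* is a group of tasks that are all chosen before any of their answers is seen. As in WZZ, the AI's output is independent of the human choice given the task. Queries to the AI therefore count as internal randomness, and they are unlimited.

The next assumption is used only for lower bounds.

**Assumption 3.3 (Boundedness).** For all $x\in\mathcal X$, we have $\|x_{(j)}\|\le K\sqrt d$ for $j\in\mathcal K$, and $g_j(x)\ge c_0>0$ for $j\in\mathcal K^+$.

Constants $c,C$ may depend on $k,K,c_0,R$ and the error level $\alpha$, whenever these appear in the hypotheses. They never depend on $m$, $d$ or $\delta$.

### 3.2. Independent Tasks

The classical barrier takes the following form in our model.

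**Proposition 3.4 (Limit of Independent Tasks).** *Let Assumptions 3.1 and 3.3 hold, with $\|\beta(g)\|\le R/2$. Consider a confidence set computed from $m$ responses to tasks drawn independently from the design. Suppose that it covers $\beta^*$ with probability at least $0.9$ whenever $\|\beta^*\|\le R$. Then, when $p=g$, its diameter is at least $c\min\{1,d^{1/4}/\sqrt m\}$ with probability at least $1/2$.*

No choice of estimator escapes this bound, so the survey itself must change.

### 3.3. The Sequential Audit

We first represent tasks by Gaussian vectors. Van Handel (2025, Corollary 1.2) proves the following for a universal constant $c_*$. If a centered random vector $X$ satisfies $\mathbb P(|u^\top X|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$, then it can be coupled with $G\sim N(0,I)$ so that $X=c_*\mathbb E[G\mid X]$.

Draw independently a task $x$ from the design, a uniform option $J\in\mathcal K$ and a uniform sign $s$. Put $v=sx_{(J)}$. By Assumption 3.1(i), there is a coupling with

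$$\mathbb E[G\mid x,J,s]=v/\kappa,\qquad \kappa=c_*K, \tag{3.1}$$

in which $G$ is drawn conditionally on $v$ alone.

A *probe* at a point $w\in\mathbb R^d$ uses one human response. It draws $(x,J,s)$ from their conditional law given $G=w$, poses $x$, and observes $y$. It returns a random sign $Y$ with conditional mean $s(\mathbf 1\{y=J\}-g_J(x))$. Let $h(w)$ be the mean of $Y$, and put

$$b=\mathbb E[h(G)G],\qquad W=\|b\|^2\le1.$$

Since $h(G)=\mathbb E[s(p_J(x)-g_J(x))\mid G]$, equation (3.1) and Jensen's inequality give

$$b=\frac{M(p)-M(g)}{k\kappa},\qquad \Delta=k\kappa\sqrt W,\qquad \mathbb E\,h(G)^2\le\delta^2. \tag{3.2}$$

Any coupling that satisfies (3.1) with a constant $\kappa$ will do.

**Example 3.5 (Binary Attributes).** Suppose that each profile consists of an intercept and independent uniform $\pm1$ attributes. Then $v$ is uniform on $\{\pm1\}^d$, and we may take $v=\operatorname{sign}(G)$ and $\kappa=\sqrt{\pi/2}$. A probe at $w$ sets $s=\operatorname{sign}(w_1)$ and shows the profile $s\operatorname{sign}(w)$ in position $J$.

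For an integer $r\ge1$ and $l=1,\dots,2r$, define

$$\vartheta_l=\frac{(2l-1)\pi}{2r},\qquad \rho_l=\frac{\sin\vartheta_l}{32},\qquad \pi_l=\frac1{4r^2\sin^2(\vartheta_l/2)} .$$

The weights $\pi_l$ sum to one. A *batch of size $n$* consists of $2n$ probes. The first $n$ are at independent standard Gaussian points $G_i$. They return signs $Y_i$ and determine the *anchor*

$$a=n^{-1/2}\sum_{i=1}^nY_iG_i .$$

The other $n$ are at the points $\rho_{l_i}a+(1-\rho_{l_i}^2)^{1/2}G_i'$, with independent $l_i\sim(\pi_l)$ and $G_i'\sim N(0,I)$. They return signs $Y_i'$. The output of the batch is

$$T=32\,r\,n^{-3/2}\sum_{i=1}^n(-1)^{l_i+1}Y_i' .$$

Below, $B$ and $C_0$ are constants that depend only on $\alpha$.

> **Sequential Audit**
>
> **Step 1 (first wave).** Run the pilot of Lemma A.1, which repeats probes at random points and returns a bound $U$ on the size of $h$. Set $r=\lceil3\log(32\sqrt m\,U)\rceil$. Also probe a pool of $\lfloor m/4\rfloor$ independent Gaussian points. If $\sqrt d\le r$, let $\widehat W$ be the average of $Y_iY_{i'}G_i^\top G_{i'}$ over distinct pairs in the pool, and go to Step 4.
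>
> **Step 2 (second wave).** Let $L$ be the largest integer with $44B2^L\le m$. For $j=0,\dots,L$, let $\bar T_j$ be the average output of $B_j=\lceil B2^{(L-j)/2}\rceil$ batches of size $2^j$, with anchors built from disjoint parts of the pool. Let $\hat n$ be the smallest $2^j$ with $\bar T_j\ge r/(4\cdot2^j)$, or $2^L$ if there is none.
>
> **Step 3 (third wave).** Let $\widehat W$ be the average output of $\lfloor m/(8\hat n)\rfloor$ batches of size $\hat n$, with anchors built from disjoint unused parts of the pool.
>
> **Step 4.** Report $\widehat\Delta=k\kappa\max\{\widehat W,0\}^{1/2}$ and the margin $\hat e=C_0k\kappa\,(\min\{\sqrt d,r\}/m)^{1/2}$.

The anchor is a poor estimate of the direction of the error, but $b^\top a$ has mean $\sqrt n\,W$ in every dimension. The later waves measure this one number by tilting tasks toward and away from the anchor. Tilting also picks up nonlinear terms of $h$. The alternating weights cancel those of degree at most $r$, at the price of multiplying the noise by order $r$. The remaining terms are negligible as long as $nW\le r$. Step 2 finds a batch size close to this limit.

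## 4. Theoretical Properties of the Audit

Define

$$\varepsilon_m(\delta)=\sqrt{\frac{\min\{\sqrt d,\ \log(2+m\delta^2)\}}{m}} .$$

### 4.1. Finite Sample Analysis

**Theorem 4.1 (Accuracy of the Audit).** *Let Assumption 3.1(i) hold, and let $\alpha\in(0,1)$. For every $m$ and every reference model $g$, there is an audit with at most $m$ responses and at most three waves such that, for every $p$,*

$$\mathbb P\Big(|\widehat\Delta-\Delta|\le\hat e\le C\,\varepsilon_m(\delta)\Big)\ge1-\alpha .$$

*The audit does not need to know $\delta$.*

Thus order $\epsilon^{-2}\log(2+\delta/\epsilon)$ responses measure the error of the entire fitted model to within $\epsilon$. Up to the logarithm, this is the cost of estimating a single proportion.

### 4.2. Optimality

**Theorem 4.2 (Lower Bound).** *Let Assumptions 3.1 and 3.3 hold, and let $\delta_0\in[m^{-1/2},1]$.*

*(i) For every audit with $m$ responses and any number of waves, and every estimate $\widehat\Delta$, there is a $p$ with $\|p-g\|\le\delta_0$ such that*

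$$\mathbb P\big(|\widehat\Delta-\Delta|\ge c\,\varepsilon_m(\delta_0)\big)\ge1/4 .$$

*(ii) For one-wave audits, the same holds with $\log(2+m\delta_0^2)$ replaced by its square.*

Theorems 4.1 and 4.2(i) identify the minimax rate around each reference model and for each design that satisfy the assumptions. Part (ii) shows that a single wave cannot attain this rate in general.

### 4.3. Value of AI-Augmented Estimation

**Corollary 4.3 (Certified Estimates).** *Let Assumption 3.1 hold.*

*(i) Suppose that $\|\beta(g)\|\le R$, and put $\hat\rho=(\widehat\Delta+\hat e)/\lambda$. For every $p$ with $\|\beta^*\|\le R$, with probability at least $1-\alpha$,*

$$\|\beta(g)-\beta^*\|\ \le\ \hat\rho\ \le\ C\|\beta(g)-\beta^*\|+C\varepsilon_m(\delta).$$

*(ii) Suppose also that Assumption 3.3 holds, that $\|\beta(g)\|\le R/2$ and that $\delta_0\in[m^{-1/2},1]$. Let $A,e_0>0$. Suppose that some audit returns $\hat\rho$ such that*

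$$\|\beta(g)-\beta^*\|\le\hat\rho\le A\|\beta(g)-\beta^*\|+e_0$$

*with probability at least $3/4$, whenever $\|p-g\|\le\delta_0$ and $\|\beta^*\|\le R$. Then $e_0\ge c\,\varepsilon_m(\delta_0)$, where $c$ may depend on $A$.*

Part (i) applies to any estimate $\tilde\beta$ of norm at most $R$ that is computed from separate data, including AAE with a finite auxiliary sample. One takes $g$ to be the MNL model with parameter $\tilde\beta$. Since $\delta^2\le2$, the radius is at most a constant times $\|\tilde\beta-\beta^*\|+\sqrt{\log(2+m)/m}$.

Now let $g$ be a logistic first stage with $\tilde d$ parameters, fitted to $m$ other responses, with $\|\beta(g)\|\le R$. Under correct specification and their regularity conditions, WZZ (Section 4.3) bound its KL risk by order $\tilde d\log m/m$ with high probability. By Pinsker's inequality, the same bound holds for $\delta^2$. We also have $\Delta\le C\delta$ and $\varepsilon_m(\delta)^2\le\delta^2+1/m$. Hence

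$$\hat\rho\lesssim\sqrt{\tilde d\log m/m}.$$

This is WZZ's error bound, now attained by a reported radius whose coverage does not rely on their specification. By Proposition 3.4, independent tasks cannot in general deliver this once $\tilde d\log m\ll\min\{\sqrt d,m\}$.

In this correctly specified case, the pilot alone would give the same order. The later waves matter when the reference model is misspecified and $\Delta$ is much smaller than $\delta$.

### 4.4. Additional Discussions

The exponent in Assumption 3.1(i) cannot be lowered.

**Proposition 4.4 (Heavier Tails).** *Fix $\nu\in(0,2)$, $k=1$ and $g\equiv1/2$. For all large $d$, there is a design on a subset of $\{\pm1\}^d$ with $\Sigma\succeq I/2$ and*

$$\mathbb P(|u^\top x|>t)\le4e^{-t^\nu/3}\qquad\text{for all unit }u\text{ and all }t\ge0,$$

*for which the following holds. If $m=o(d^{(2-\nu)/8})$, then for large $d$ no audit estimates $\Delta$ to within $1/20$ with probability at least $3/4$ for all $p$.*

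The proof uses nearly orthogonal tasks, in the spirit of lower bounds for pool-based testing (Balcan et al. 2012).

## 5. General Discussion

An AI-based estimate saves human data only if the researcher has grounds to rely on it. Under a known sub-Gaussian design, those grounds can come from a human sample whose size is bounded uniformly in the number of features. We have determined that size up to constant factors under the conditions of Theorem 4.2.

The results concern orders of magnitude. Our constants are large, and we claim no practical gain for studies with about a dozen features, such as those of WZZ. The gain applies to the preference vector as a whole, and an interval for one coefficient still has width of order $m^{-1/2}$. The coupling (3.1) is explicit in Example 3.5, but for general designs we use only its existence and make no claim about computation. Respondents who answer several tasks are outside our model.

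## Appendix A. Supporting Arguments for Sections 3 and 4

### A.1. Proofs of Main Results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Norms of $h$ are taken under $\gamma$.

**Proof of Theorem 4.1.** Let $m_0$ be a large constant that depends on $\alpha$. For $m<m_0$, report $\widehat\Delta=0$ and $\hat e=k\kappa$, which suffices by (3.2). For $m\ge m_0$, run the Sequential Audit. We use two lemmas, proved in Section A.2.

**Lemma A.1 (Pilot).** *One wave of at most $m/4$ probes yields $U\ge m^{-1/2}$ such that, with probability at least $1-\alpha/3$,*

$$\|h\|_{4/3}\le U\le C(\delta+m^{-1/2}).$$

**Lemma A.2 (Batches).** *Suppose that $U\ge\max\{\|h\|_{4/3},m^{-1/2}\}$ and that $r$ is as in Step 1. If $nW\le r$ and $nB'\le m$, then the average output $\bar T$ of $B'$ independent batches of size $n$ satisfies*

$$\big(\mathbb E(\bar T-W)^2\big)^{1/2}\le\frac{34\,r}{n\sqrt{B'}} .$$

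We first check the budget. We have $\sum_j2^jB_j\le5.5B2^L\le m/8$. So Steps 2 and 3 each use at most $m/8$ points of the pool and at most $m/8$ new probes. The pool is large enough, and the total is at most $m$.

Condition on a pilot outcome that satisfies the bounds of Lemma A.1. Then $r\le C\log(2+m\delta^2)$, which gives $\hat e\le C\varepsilon_m(\delta)$. For any $t>0$,

$$|\widehat W-W|\le t\sqrt W+t^2\quad\Longrightarrow\quad\big|\max\{\widehat W,0\}^{1/2}-\sqrt W\big|\le2t, \tag{A.1}$$

as one sees by treating $\sqrt W\ge t$ and $\sqrt W<t$ separately. It remains to establish the left side of (A.1), with $t^2=C\min\{\sqrt d,r\}/m$, with probability at least $1-2\alpha/3$.

Suppose that $\sqrt d\le r$. The vectors $Y_iG_i$ have mean $b$ and second moment matrix $I$. With $n=\lfloor m/4\rfloor$, the pair average has mean $W$ and variance at most $4W/n+2d/(n(n-1))$. Chebyshev's inequality finishes this case.

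Suppose that $\sqrt d>r$. Let $j^*$ be the largest $j\le L$ with $2^jW\le r$, which exists because $W\le1$. Consider the event

$$|\bar T_j-W|\le\frac r{8\cdot2^j}\qquad\text{for all }j\le j^*. \tag{A.2}$$

By Lemma A.2, it fails with probability at most $\sum_j272^2/B_j\le4\cdot272^2/B$. This is at most $\alpha/3$ for large $B$.

Assume (A.2). If $j^*<L$, then $W>r/(2\cdot2^{j^*})$, so the threshold of Step 2 is reached at $j^*$. Hence $\hat n\le2^{j^*}$ in all cases. If the threshold is reached at $\hat n$, then (A.2) gives $W\ge r/(8\hat n)$. Otherwise $\hat n=2^L>m/(88B)$. Therefore

$$\hat nW\le r,\qquad r/\hat n\le\max\{8W,\ 88Br/m\}.$$

Step 3 uses fresh data and at least $m/(16\hat n)$ batches. By Lemma A.2, its conditional root mean squared error is at most

$$136\sqrt{\frac r{\hat n}\cdot\frac rm}\le C\Big(\sqrt{\frac{Wr}m}+\frac rm\Big).$$

Chebyshev's inequality, (A.1) and (3.2) complete the proof. ∎

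For the lower bounds, write $\tilde x_{(j)}=\Sigma^{-1/2}x_{(j)}$, and let $\tilde x=\tilde x_{(J)}$ with $J$ uniform on $\mathcal K$. Then $\mathbb E[\tilde x\tilde x^\top]=I$. By Assumption 3.1, there is a constant $K_1$ that bounds $\mathbb E(u^\top\tilde x)^4$ and $\mathbb E(u^\top\tilde x)^6$ for all unit $u$. Put $D=K^2d$ and $\bar x=\tilde x/\sqrt D$. By Assumption 3.3, $\|\bar x\|\le1$ for every profile that can be shown.

**Proof of Theorem 4.2.** Let $\iota=1$ for part (i) and $\iota=2$ for part (ii). Let $\eta\in(0,1)$ be a small constant. Put $N=km$ and $\bar\delta=\min\{\delta_0,m^{-1/3}\}$. Let $q$ be the largest odd positive integer with

$$9^qq^5\le\eta^2\bar\delta^2N,\qquad K_1q^{2\iota}\le D, \tag{A.3}$$

or $q=1$ if there is none. Since $\log(2+m\bar\delta^2)\ge\frac13\log(2+m\delta_0^2)$, we have

$$q^\iota\ge c_\eta\min\{\sqrt d,\ \log^\iota(2+m\delta_0^2)\}. \tag{A.4}$$

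Set $\tau=\eta^2q^\iota/N$ and $\omega^2=\eta^2\bar\delta^2/q$. By (A.3) and $\bar\delta\ge m^{-1/2}$, we have $\tau\le\eta^2\bar\delta^2$.

*Two priors.* Define the feature vector $\phi(\tilde x)=(\bar x^{\otimes3},\bar x^{\otimes5},\dots,\bar x^{\otimes q})$, which is empty if $q=1$. Remove its linear part by setting

$$\phi^\perp(\tilde x)=\phi(\tilde x)-\Pi\tilde x,\qquad \Pi=\mathbb E[\phi(\tilde x)\tilde x^\top].$$

With $\xi$ a standard Gaussian vector, let

$$f(\tilde x)=\theta^\top\bar x+\omega\,\xi^\top\phi^\perp(\tilde x),\qquad p_j(x)=g_j(x)+\frac{c_0}k\big(2\Phi(f(\tilde x_{(j)}))-1\big)\quad(j\in\mathcal K),$$

where $\Phi$ is the standard normal distribution function. With $p_0=1-\sum_{j\in\mathcal K}p_j$, this is a choice model by Assumption 3.3. Under the null prior, $\theta=0$. Under the alternative prior, $\theta\sim N(0,\tau I)$, independently of $\xi$.

*Separation.* We have $\mathbb E[f(\tilde x)\tilde x]=\theta/\sqrt D$ and $|2\Phi(t)-1-\sqrt{2/\pi}\,t|\le|t|^3$. Taking norms of $f$ under the law of $\tilde x$, we obtain

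$$M(p)-M(g)=c_0\Sigma^{1/2}\big(\sqrt{2/\pi}\,\theta/\sqrt D+\mathcal E\big),\qquad\|\mathcal E\|\le\|f\|_6^3,\qquad\|p-g\|\le\|f\|_6 .$$

Now $\|\phi\|^2\le q$, and Bessel's inequality gives $\|\Pi\|_F^2\le q$. Minkowski's inequality over the rows of $\Pi$ then gives $\mathbb E\|\phi^\perp(\tilde x)\|^6\le Cq^3$. So, under either prior, the mean of $\|f\|_6^6$ is at most $C(\tau+\omega^2q)^3\le C(\eta\bar\delta)^6$.

With prior probability at least $0.95$, we therefore have $\|f\|_6\le C\eta\bar\delta$ and $\|\mathcal E\|\le C\eta^3/m\le C\eta^2\sqrt\tau$. Under the alternative, we also have $\|\theta\|^2\ge c\tau d$ with probability at least $0.95$. Recall that $I\preceq\Sigma\preceq4K^2I$. For small $\eta$, with probability at least $0.9$ under the respective prior, we thus have $\|p-g\|\le C\eta\bar\delta\le\delta_0$ and

$$\Delta\le C\eta^2\sqrt\tau\quad\text{(null)},\qquad\Delta\ge c\sqrt\tau\quad\text{(alternative)}. \tag{A.5}$$

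Here $c$ and $C$ do not depend on $\eta$.

*A more informative experiment.* For each profile shown, reveal $O_j=f(\tilde x_{(j)})+N(0,1)$. A human response can be simulated by choosing $j\in\mathcal K$ with probability $g_j(x)+(c_0/k)\operatorname{sign}(O_j)$. It therefore suffices to treat $N$ sequential Gaussian observations $O\in\mathbb R^N$.

Fix the internal randomness. Let $X$ and $\Psi$ have rows $\bar x_t^\top$ and $\phi^\perp(\tilde x_t)^\top$ for $t\le N$. Both are functions of $O$. Given $(\theta,\xi)$, the density of $O$ is

$$(2\pi)^{-N/2}\exp\big(-\|O-X\theta-\omega\Psi\xi\|^2/2\big).$$

Integrate out $\xi$ at each fixed $O$. The likelihood ratio of $\theta$ against $0$ is then $\exp(\theta^\top S-\theta^\top\mathcal I\theta/2)$, where

$$S=X^\top(I+\omega^2\Psi\Psi^\top)^{-1}O,\qquad\mathcal I=X^\top(I+\omega^2\Psi\Psi^\top)^{-1}X .$$

Note that $\operatorname{tr}\mathcal I\le N$. The ratio has null expectation one, so $\mathbb E_0e^{\theta^\top S}\le e^{N\|\theta\|^2/2}$. We may therefore differentiate twice at $\theta=0$, which gives $\mathbb E_0[SS^\top]=\mathbb E_0\mathcal I$.

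Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $O$ under the two priors. Integrating over $\theta$ yields

$$\mathsf{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\tfrac12\mathbb E_0\big[\log\det(I+\tau\mathcal I)-\tau S^\top(I+\tau\mathcal I)^{-1}S\big]\le\tfrac{\tau^2}2\,\mathbb E_0[S^\top\mathcal IS]. \tag{A.6}$$

The inequality uses $\log\det(I+\tau\mathcal I)\le\tau\operatorname{tr}\mathcal I$, $(I+\tau\mathcal I)^{-1}\succeq I-\tau\mathcal I$ and $\mathbb E_0\|S\|^2=\mathbb E_0\operatorname{tr}\mathcal I$.

**Lemma A.3 (Information Bound).** *For every sequence of $N$ profiles, $\|\mathcal I\|_{\rm op}\le8N/q^2$. If $\iota=2$, then also $\|\mathcal I\|_F\le8N/q^2$.*

In part (i), this gives $\mathbb E_0[S^\top\mathcal IS]\le8N^2/q^2$. In part (ii), $\mathcal I$ is nonrandom, so $\mathbb E_0[S^\top\mathcal IS]=\|\mathcal I\|_F^2\le64N^2/q^4$. In both cases, (A.6) is at most $32\eta^4$. By Pinsker's inequality, the total variation distance is at most $4\eta^2$. The bound persists after averaging over the internal randomness.

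Suppose that $|\widehat\Delta-\Delta|<c\sqrt\tau/3$ with probability at least $3/4$ whenever $\|p-g\|\le\delta_0$, with $c$ as in (A.5). For small $\eta$, thresholding $\widehat\Delta$ would separate the two priors with both error probabilities at most $0.35$. This requires total variation distance at least $0.3$, a contradiction. Equation (A.4) finishes the proof. ∎

**Proof of Corollary 4.3.** On the event in Theorem 4.1, we have $\Delta\le\lambda\hat\rho\le\Delta+2\hat e$. Part (i) follows from Lemma 3.2(i).

For part (ii), use the preceding priors with $\iota=1$. On the events that lead to (A.5), we have $\Delta\le C\|p-g\|\le C\eta$. So $\|\beta^*\|\le R$ for small $\eta$, by Lemma 3.2(ii). With probability at least $0.65$, we then have $\hat\rho\le CA\eta^2\sqrt\tau+e_0$ under the null. With the same probability, $\hat\rho\ge c\sqrt\tau$ under the alternative. Choose $\eta$ small in terms of $A$. If $e_0<c\sqrt\tau/2$, we obtain the same contradiction as above. ∎

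**Proof of Proposition 3.4.** Let $t^2=\min\{1,\sqrt d/m\}$. For a small constant $\eta$, draw $\theta\sim N(0,\eta^2I/d)$ and set

$$p_j^\theta(x)=g_j(x)+t\frac{c_0}k\sin(\theta^\top\tilde x_{(j)})\qquad(j\in\mathcal K).$$

We have $\|\mathbb E[\sin(\theta^\top\tilde x)\tilde x]-\theta\|\le C\|\theta\|^3$. Hence $c\eta t\le\Delta\le C\eta t$ with prior probability at least $0.9$. On this event, Lemma 3.2 gives $\|\beta(p^\theta)\|\le R$ and $\|\beta(p^\theta)-\beta(g)\|\ge c\eta t$.

The $\chi^2$ divergence of the mixture from the law under $g$ equals $\mathbb E(1+\Gamma(\theta,\theta'))^m-1$. Here $\theta'$ is an independent copy of $\theta$, and

$$\Gamma(\theta,\theta')=\mathbb E_x\sum_{j\in\mathcal K^+}\frac{(p_j^\theta-g_j)(p_j^{\theta'}-g_j)}{g_j}\ \ge-1 .$$

For fixed $\theta'$, the function $\Gamma$ is odd and $2t^2$-Lipschitz in $\theta$. Gaussian concentration gives $\mathbb Ee^{m\Gamma}\le\exp(2\eta^2m^2t^4/d)\le e^{2\eta^2}$. So the total variation distance is at most $0.1$ for small $\eta$.

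Under the mixture, the confidence set contains a point at distance at least $c\eta t$ from $\beta(g)$ with probability at least $0.81$. Under $p=g$, it does so with probability at least $0.71$, and it contains $\beta(g)$ with probability at least $0.9$. Both happen with probability above $1/2$. ∎

**Proof of Proposition 4.4.** Let the design be uniform on $n=\lceil\exp(d^{\nu/2})\rceil$ independent uniform points of $\{\pm1\}^d$. With probability tending to one, three properties hold.

- Every halfspace has probability within $n^{-1/3}$ of its probability on the full cube, by the Vapnik–Chervonenkis inequality.
- $\Sigma\succeq I/2$, because $\mathbb E\|\Sigma-I\|_F^2\le d^2/n$.
- Any two of the points satisfy $|x^\top x'|/d\le3\sqrt{\log n/d}$, by Hoeffding's inequality.

Fix such a design. Its tail probabilities vanish for $t\ge\sqrt d$ and are at most $2e^{-t^2/2}+2n^{-1/3}$ otherwise. This gives the stated tail bound.

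Let $p_1(x)=1/2+\operatorname{sign}(Z_x)/4$. Under the null, the $Z_x$ are independent standard normal variables, so $\mathbb E\Delta^2=d/(16n)\to0$. Under the alternative, $Z_x=\theta^\top x/\sqrt d$ with $\theta\sim N(0,I)$. For $u=\theta/\|\theta\|$, Khinchine's inequality and the first property give, for large $d$,

$$\Delta\ge\tfrac14\mathbb E|u^\top x|\ge\tfrac14\big(3^{-1/2}-2\sqrt d\,n^{-1/3}\big)\ge\tfrac18 .$$

Reveal $Z_x$ at each task posed. We may then assume that the $m$ tasks are distinct. At the observed vector $z$, the likelihood ratio is

$$\det(V)^{-1/2}\exp\big(-z^\top(V^{-1}-I)z/2\big),$$

where $V$ has entries $x_t^\top x_{t'}/d$. For every choice of tasks, $\|V-I\|_{\rm op}\le Cm\,d^{-(2-\nu)/4}$. Under the null, $\|z\|^2\sim\chi^2_m$, so the log ratio is $O_{\mathbb P}(m^2d^{-(2-\nu)/4})=o_{\mathbb P}(1)$. The total variation distance tends to zero, which proves the claim. ∎

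### A.2. Additional Supporting Lemmas and Proofs

Let $P_j$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of degree $j$, so that $P_1h(w)=b^\top w$. We use three standard facts (Janson 1997).

**(H1)** For $|\rho|<1$, $\mathbb E\,h(\rho w+\sqrt{1-\rho^2}\,G)=\sum_j\rho^jP_jh(w)$ in $L^2(\gamma)$.

**(H2)** $\|P_jh\|_4\le3^{j/2}\|P_jh\|_2$ and, by duality, $\|P_jh\|_2\le3^{j/2}\|h\|_{4/3}$.

**(H3)** For $f\in L^2(\gamma)$, the transform $\hat f(t)=\mathbb E[f(G)e^{t^\top G-\|t\|^2/2}]$ equals $\sum_j\langle f_j,t^{\otimes j}\rangle$, where the symmetric tensors $f_j$ satisfy $j!\,\|f_j\|^2=\|P_jf\|_2^2$.

**Lemma A.4 (Moments at the Anchor).** *For the anchor $a$ of a batch of size $n$ and every $j\ge1$,*

$$\big(\mathbb E[P_jh(a)^2]\big)^{1/2}\le16^j\,e^{nW/4}\,\|h\|_{4/3}.$$

**Proof.** Each $Y_iG_i$ has density $1+f$ with respect to $\gamma$, where $f(w)=(h(w)-h(-w))/2$. So $a$ has a density $\mathcal L\le2^n$ with respect to $\gamma$, and independence gives

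$$\hat{\mathcal L}(t)=\big(1+\hat f(t/\sqrt n)\big)^n .$$

Here $f_0=0$, $f_1=b$ and $\sum_ll!\,\|f_l\|^2\le1$. For $u\ge0$, the Cauchy–Schwarz inequality gives

$$1+\sum_l\|f_l\|u^l\le1+\sqrt Wu+\Big(\sum_{l\ge2}\frac{u^{2l}}{l!}\Big)^{1/2}\le\sqrt Wu+e^{u^2}\le e^{\sqrt Wu+u^2}.$$

The middle step uses $(e^z-1)^2=\sum_{l\ge2}(2^l-2)z^l/l!$.

Tensor norms multiply under tensor products and do not increase under symmetrization. Hence, for $z\ge0$,

$$\sum_l\|\mathcal L_l\|z^l\le e^{\sqrt{nW}z+z^2}\le e^{nW/2+3z^2/2}.$$

Take $z=\sqrt{2j}$. Since $\sqrt{l!}\le z^l$ for $l\le2j$, we get $\sum_{l\le2j}\|P_l\mathcal L\|_2\le e^{nW/2+3j}$. The polynomial $(P_jh)^2$ has degree at most $2j$, so (H2) gives

$$\mathbb E[P_jh(a)^2]=\Big\langle(P_jh)^2,\sum_{l\le2j}P_l\mathcal L\Big\rangle\le\|P_jh\|_4^2\,e^{nW/2+3j}\le(9e^3)^je^{nW/2}\|h\|_{4/3}^2 .$$

Finally, $9e^3<16^2$. ∎

**Proof of Lemma A.2.** M. Riesz's interpolation formula (Zygmund 1959, Chapter X) states that every trigonometric polynomial $\mathcal T$ of degree at most $r$ satisfies

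$$\mathcal T'(0)=r\sum_{l=1}^{2r}(-1)^{l+1}\pi_l\,\mathcal T(\vartheta_l).$$

Taking $\mathcal T(\vartheta)=\sin r\vartheta$ confirms that $\sum_l\pi_l=1$. Define $\mu_j=32r\sum_l(-1)^{l+1}\pi_l\rho_l^j$. Taking $\mathcal T(\vartheta)=\sin^j\vartheta$ shows that $\mu_j=\mathbf 1\{j=1\}$ for $0\le j\le r$. For all $j$, we have $|\mu_j|\le32r\cdot32^{-j}$.

The anchor has a bounded density, so (H1) gives

$$\mathbb E[T\mid a]=n^{-1/2}b^\top a+n^{-1/2}\mathcal R(a),\qquad\mathcal R=\sum_{j>r}\mu_jP_jh .$$

By Lemma A.4 and $nW\le r$,

$$\big(\mathbb E\,\mathcal R(a)^2\big)^{1/2}\le32r\,2^{-r}e^{r/4}U\le32r\,e^{-r/3}U\le r/\sqrt m .$$

The term $n^{-1/2}b^\top a$ has mean $W$ and variance at most $W/n\le r/n^2$. The term $T-\mathbb E[T\mid a]$ has mean zero and variance at most $(32r/n)^2$. Averaging over the batches and applying Minkowski's inequality, we obtain

$$\big(\mathbb E(\bar T-W)^2\big)^{1/2}\le\frac{\sqrt r+32r}{n\sqrt{B'}}+\frac r{\sqrt{nm}}\le\frac{34r}{n\sqrt{B'}} .\qquad∎$$

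**Proof of Lemma A.1.** For each integer $l\ge0$ with $2^l<\sqrt m$, draw $N_l=\lceil B2^{3l/2}\rceil$ independent Gaussian points. Probe each of them $n_l=\lceil m2^{-7l/4}/(100B)\rceil$ times. The total is at most $0.13m+4Bm^{3/4}$, which is at most $m/4$ for $m\ge m_0$.

Let $H_l$ be the largest value of $|h|$ among the points of level $l$. Let $\widehat H_l$ be the largest absolute sample mean among them. For a constant $C_1\ge1$, consider three events at each level.

- $\gamma(|h|>H_l)\le2^{-7l/5}$. This fails with probability at most $(1-2^{-7l/5})^{N_l}\le\exp(-B2^{l/10})$.
- $|\widehat H_l-H_l|\le C_12^l/\sqrt m$. By Hoeffding's inequality, this fails with probability at most $2N_l\exp(-C_1^22^{l/4}/(200B))$.
- $H_l\le C_12^l\delta$. By (3.2) and Markov's inequality, this fails with probability at most $N_l/(C_1^24^l)$.

Choose $B$ large and then $C_1$ large, so that these probabilities sum over all levels to at most $\alpha/3$. Put

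$$U_0=\max_l2^{-l}\widehat H_l+C_1/\sqrt m,\qquad U=21U_0 .$$

When all the events hold, $U_0\le C_1\delta+2C_1/\sqrt m$. Moreover, $\gamma(|h|>2^lU_0)\le2^{-7l/5}$ for every $l\ge0$. For the sampled levels this follows from $2^lU_0\ge H_l$, and for the others from $2^lU_0\ge1$. Hence

$$\mathbb E|h(G)|^{4/3}\le U_0^{4/3}\Big(1+\sum_{l\ge0}2^{4(l+1)/3-7l/5}\Big)\le57\,U_0^{4/3}\le U^{4/3}.\qquad∎$$

**Proof of Lemma A.3.** If $q=1$, both claims follow from $\operatorname{tr}\mathcal I\le N$. Let $q\ge3$, so that (A.3) holds. Define a polynomial $\psi$ by

$$\psi(\sin^2\vartheta)=\frac{\sin q\vartheta}{q\sin\vartheta}=\frac1q\sum_{|l|\le(q-1)/2}\cos2l\vartheta .$$

Write $\psi(t)=1+\sum_{j=1}^{(q-1)/2}\psi_jt^j$. Up to sign, its coefficients are those of the $q$th Chebyshev polynomial divided by $q$, so $\sum_j|\psi_j|\le3^q$. The two expressions above and $|\sin l\vartheta|\le|l\sin\vartheta|$ give

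$$t\,\psi(t)^2\le q^{-2},\qquad0\le1-\psi(t)\le q^2t/2\qquad(0\le t\le1). \tag{A.7}$$

Fix a matrix $Q\succeq0$ with

$$\|Q\|_F\le1,\qquad\operatorname{tr}Q\le q^2,\qquad K_1q^2\operatorname{tr}Q\le D. \tag{A.8}$$

Put $H=\mathbb E[\psi(\bar x^\top Q\bar x)\,\tilde x\tilde x^\top]$. For unit $u$, the Cauchy–Schwarz inequality gives $\mathbb E[(\tilde x^\top Q\tilde x)(u^\top\tilde x)^2]\le K_1\operatorname{tr}Q$. By (A.7) and (A.8), it follows that $H\succeq I/2$.

For $u\in\mathbb R^d$, define

$$R_u(\tilde x)=(u^\top\bar x)\,\psi(\bar x^\top Q\bar x)=u^\top\bar x+\zeta_u^\top\phi(\tilde x),\qquad\zeta_u=(\psi_j\,u\otimes Q^{\otimes j})_j .$$

Then $\|\zeta_u\|\le3^q\|u\|$. The $L^2$ projection of $R_u$ onto linear functions is $(Hu)^\top\bar x$. Hence, at every profile,

$$R_u(\tilde x)=(Hu)^\top\bar x+\zeta_u^\top\phi^\perp(\tilde x).$$

Apply the ridge identity

$$z^\top(I+\omega^2\Psi\Psi^\top)^{-1}z=\min_\zeta\big\{\|z+\Psi\zeta\|^2+\|\zeta\|^2/\omega^2\big\}$$

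with $z=XHu$ and $\zeta=\zeta_u$. Since $9^q/\omega^2\le N/q^4$ by (A.3), we get

$$u^\top H\mathcal IHu\le\sum_{t=1}^NR_u(\tilde x_t)^2+\frac N{q^4}\|u\|^2 .$$

Sum this over the columns $u$ of $Q^{1/2}$ and use (A.7):

$$\operatorname{tr}(QH\mathcal IH)\le\frac N{q^2}+\frac{N\operatorname{tr}Q}{q^4}\le\frac{2N}{q^2}. \tag{A.9}$$

For the first claim, take $Q=uu^\top$, where $u$ is a top unit eigenvector of $\mathcal I$. Then (A.8) holds. The left side of (A.9) is at least $\|\mathcal I\|_{\rm op}(u^\top Hu)^2\ge\|\mathcal I\|_{\rm op}/4$.

For the second claim, we may assume that $\|\mathcal I\|_F\ge N/q^2$. Take $Q=\mathcal I/\|\mathcal I\|_F$. Then $\operatorname{tr}Q\le q^2$, and (A.8) holds because $\iota=2$. The left side of (A.9) equals $\|\mathcal I^{1/2}H\mathcal I^{1/2}\|_F^2/\|\mathcal I\|_F$. This is at least $\|\mathcal I\|_F/4$, because $\mathcal I^{1/2}H\mathcal I^{1/2}\succeq\mathcal I/2$. ∎

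**Proof of Lemma 3.2.** Let $\sigma_j$ be the MNL probabilities at $\beta$, and set $x_{(0)}=0$. For unit $u$, the quantity $u^\top\nabla^2F(\beta)u$ is the expected variance of $u^\top x_{(y)}$ under $y\sim\sigma$. Thus

$$\mathbb E\sum_{j\in\mathcal K}\sigma_0\sigma_j(u^\top x_{(j)})^2\le u^\top\nabla^2F(\beta)u\le\mathbb E\sum_{j\in\mathcal K}(u^\top x_{(j)})^2\le4kK^2 .$$

On the event $\max_j|\beta^\top x_{(j)}|\le t$, we have $\sigma_0\sigma_j\ge e^{-t}(1+ke^t)^{-2}$. For $\|\beta\|\le R$, the complement has probability at most $2k\exp(-t^2/(2K^2R^2))$. Choose $t$ large in terms of $(k,K,R)$. By the Cauchy–Schwarz inequality, the complement then contributes at most $k/2$ to $\mathbb E\sum_j(u^\top x_{(j)})^2\ge k$. This gives $\lambda$.

Part (i) follows by integrating $\nabla^2F$ along the segment from $\beta(g)$ to $\beta^*$. For part (ii), consider the concave function $\beta^\top M(p)-F(\beta)$ on the sphere $\|\beta-\beta(g)\|=R/2$. Its outward derivative there is at most $\Delta-\lambda R/2<0$, so it attains its maximum inside the sphere. ∎
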